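# The log n Threshold for Smooth Estimation of a Nonsmooth Monotone Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian confidence intervals for a monotone frontier use the $k_n$ largest outputs among the firms with at most a given input. They are justified by second-order tail conditions, which restrict the shape of the frontier. We determine how large $k_n$ may be when the frontier is only known to be monotone. We assume that, in the output direction, the joint density is a nonnegative power of the distance to the frontier, up to a polynomially smaller remainder. At almost every input where the frontier has positive partial derivatives, we prove that the remainder in the von Mises condition is square integrable. Along a set of sample sizes of logarithmic density one, the $O(\log n)$ largest outputs then behave in total variation as under an exact power law. Along the same set, a smoothed quantile with a nearest-neighbour bandwidth is asymptotically normal about the full frontier, with no bias. The order $\log n$ cannot be increased and the exceptional sample sizes cannot be removed, even for $C^1$ frontiers. With at least two inputs and a density jump, the resulting rate is optimal among estimators based on the conditional empirical distribution.

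**Key words:** Conditional extremes; Integrated kernel estimator; Monotone frontier; Second-order condition; Square function.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ is a vector of $p$ inputs and $Y$ is an output. We wish to estimate the production frontier $\varphi(x)$, the largest output attainable from $x$. Free disposability of inputs makes $\varphi$ nondecreasing, but gives it no smoothness.

Cazals, Florens and Simar (2002) identified $\varphi(x)$ with the right endpoint of $F(y|x)=\mathbb P(Y\le y\mid X\le x)$. Write $Y_{[1]}\ge\dots\ge Y_{[N_x]}$ for the outputs of the $N_x$ firms with $X_i\le x$. The free disposal hull (FDH) estimator is $Y_{[1]}$. To gain robustness, Aragon, Daouia and Thomas-Agnan (2005) estimated a high quantile $q_\alpha(x)$ of $F(\cdot|x)$ instead. Martins-Filho and Yao (2008) introduced the smoothed version

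$$
\hat q_\alpha(x)=\inf\{y\ge 0:\hat F(y|x)\ge\alpha\},\qquad \hat F(y|x)=\frac1{N_x}\sum_{i=1}^{N_x}H\Big(\frac{y-Y_{[i]}}{h}\Big),\tag{1.1}
$$

where $h$ is a bandwidth and $H$ is the distribution function of a kernel $K$.

Daouia, Gardes and Girard (2009) found the limit laws of (1.1) as an estimator of $\varphi(x)$. For $n(1-\alpha_n)\to\infty$ and small bandwidths, a von Mises condition gives a Gaussian limit, but the bias dominates the standard deviation. Their intervals therefore cover $q_{\alpha_n}(x)$ rather than $\varphi(x)$. Their Remark 3 points out that optimizing $\alpha_n$ calls for second-order conditions.

Gaussian intervals for $\varphi(x)$ itself are available under such conditions, or under an exact power tail: see Daouia, Florens and Simar (2010, Theorems 2.5–2.7), and Hall (1982) for the univariate problem. Under first-order conditions, inference can be based on a fixed number of extreme quantiles (Liu, Yang and Zhang, 2022), at the FDH rate.

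The tail of $F(\cdot|x)$ mixes the law of inefficiency with the shape of the frontier and the density of the inputs. A second-order condition on this tail thus restricts all three. We ask what remains if the first is regular and no smoothness is assumed for the other two. For which orders $\alpha_n$ can (1.1) be made a centred Gaussian estimator of every monotone frontier?

We answer in four steps, for densities that jump or decay like a power at the frontier (Assumption 2). The positive results hold at almost every $x$ where $\varphi$ has positive partial derivatives.

i) Theorem 1 shows that monotonicity supplies a second-order property of its own: the von Mises remainder is square integrable on the logarithmic scale.

ii) Theorem 2 deduces that, along a set of sample sizes of logarithmic density one, the $k_n=O(\log n)$ largest outputs asymptotically follow an exact power law in total variation.

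iii) Theorem 3 chooses the bandwidth so that smoothing cancels the inward bias of the partial frontier. Corollary 1 gives confidence intervals for $\varphi(x)$ along the same sample sizes, with unknown tail index.

iv) Theorem 4 shows that, for nondecreasing $k_n$, the condition $k_n=O(\log n)$ is necessary, and that exceptional sample sizes are unavoidable. Theorem 5 treats $p\ge2$ with a density jump. The rate attained is then $n^{-1/(p+1)}(\log n)^{-(p-1)/(2p+2)}$, and no estimator based on $Y_{[1]},\dots,Y_{[N_x]}$ improves on it for every frontier.

The analytic tools are classical. Square-function estimates for differentiable functions go back to Marcinkiewicz and to Stein and Zygmund; see Stein (1970, Chapter VIII) and Dorronsoro (1985). Reiss (1989) and Falk and Marohn (1993) developed total variation approximations for extremes, and the latter tied their rate to the von Mises remainder. Random multiscale constructions give lower bounds for a fixed regression function in Antos, Györfi and Kohler (2000). To our knowledge, neither the integrability of the remainder for monotone frontiers nor the resulting threshold has been established before.

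Subsection 2.1 states the assumptions, Subsection 2.2 illustrates them, and Subsection 2.3 contains the results. All proofs are in the Appendix.

## 2 Main results

### 2.1 Assumptions

Let $I=(0,1)^p$, and let $(X,Y)$ have a Borel density $f$ on $I\times\mathbb R_+$.

**Assumption 1.** *The function $\varphi:I\to(0,\infty)$ is nondecreasing in each coordinate, and $f(x,y)=0$ for $y\ge\varphi(x)$.*

Call $x$ *regular* if $\varphi$ is differentiable at $x$ and all its partial derivatives there are positive. Monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Up to a null set, regularity therefore excludes only the inputs at which some marginal product vanishes.

**Assumption 2.** *There are measurable functions $c:I\to(0,\infty)$ and $\beta:I\to[0,\infty)$ with the following property. For each compact $S\subset I$ there are $C,\eta>0$ such that, for $x,x'\in S$ and $0<z<1/C$,*

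$$
c(x)\le C,\qquad|\beta(x)-\beta(x')|\le C|x-x'|^\eta,\qquad \big|f(x,\varphi(x)-z)-c(x)z^{\beta(x)}\big|\le Cz^{\beta(x)+\eta}.
$$

This is condition (2.6) of Daouia et al. (2009), with a nonnegative Hölder exponent and a rate for the remainder. The expansion concerns the output at a fixed input. Neither $\varphi$ nor $c$ needs to be continuous.

**Assumption 3.** *The kernel $K$ is a continuous probability density on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.*

For a sequence $(u_n)$, put

$$
\mathcal L_N(u_n)=\frac1{\log N}\sum_{n\le N}\frac{u_n}{n}.
$$

A set of integers has *logarithmic density one* if $\mathcal L_N$ of its indicator tends to one. We use the standard fact that a bounded nonnegative sequence tends to zero along some such set if and only if $\mathcal L_N(u_n)\to0$.

### 2.2 Examples

**Example 1.** Let $Y=\varphi(X)e^{-U}$, where $X$ has a positive, locally bounded density $f_X$ and $U$ is independent of $X$. If $U$ is exponential, half-normal, or gamma with shape at least one, Assumption 2 holds for every positive monotone $\varphi$. In the exponential case $c$ is proportional to $f_X/\varphi$, so it inherits the irregularities of the frontier.

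**Example 2.** In Example 1, take $p=1$ and $\varphi(x)=1+x+\sum_{i\ge1}2^{-i}\mathbb 1(x\ge x_i)$, where $(x_i)$ enumerates the rationals of $I$. The frontier jumps in every interval. Since $\varphi'=1$ almost everywhere, almost every point is regular.

### 2.3 Asymptotic distributions

#### 2.3.1 The second-order property implied by monotonicity.

Fix $x$, put $\rho=p+1+\beta(x)$, and define for small $t>0$

$$
T(t)=\mathbb P(X\le x,\ Y>\varphi(x)-t),\qquad g(t)=\int_{u\le x}f(u,\varphi(x)-t)\,du,\qquad \varepsilon(t)=\frac{t\,g(t)}{T(t)}-\rho .
$$

Thus $T(t)=\int_0^tg$. The von Mises condition with tail index $\gamma(x)=-1/\rho$ states that $\varepsilon(t)\to0$.

**Theorem 1.** *Under Assumptions 1 and 2, for almost every regular $x$,*

$$
g(t)\sim\rho\lambda t^{\rho-1}\quad(t\downarrow0),\qquad\text{where}\quad\lambda=\frac{c(x)\,\Gamma(\beta(x)+1)}{\Gamma(\rho+1)\prod_{j}\partial_j\varphi(x)},\tag{2.1}
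$$

*and, for some $t_0>0$,*

$$
\int_0^{t_0}\varepsilon(t)^2\,\frac{dt}{t}<\infty.\tag{2.2}
$$

**Remark 1.** Property (2.2) gives no rate at any particular $t$. It does force $\varepsilon^2$ to be $o(1/\log(1/t))$ on average over most dyadic ranges of $t$. This is the origin of the threshold $\log n$.

#### 2.3.2 The joint law of the $O(\log n)$ largest outputs.

For $k\ge1$, let

$$
D=\varphi(x)-Y_{[k+1]},\qquad R_i=\{\varphi(x)-Y_{[i]}\}/D,\quad i=1,\dots,k.
$$

Here and below, statistics are defined arbitrarily when $N_x$ is too small, an event whose probability tends to zero. Let $R$ have distribution function $u^\rho$ on $[0,1]$. Denote by $\Delta_n(k)$ the total variation distance between the law of $(R_1,\dots,R_k)$ and that of the order statistics of $k$ independent copies of $R$.

**Theorem 2.** *Under Assumptions 1 and 2, for almost every regular $x$ there is a set $\mathcal N_x$ of logarithmic density one such that, for every sequence of positive integers $k_n=O(\log n)$,*

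$$
\Delta_n(k_n)\to0\qquad\text{as }n\to\infty,\ n\in\mathcal N_x .
$$

Along $\mathcal N_x$, any pivot that is a function of $R_1,\dots,R_{k_n}$ therefore has the same limit law as under an exact power tail. This includes the Pickands-type pivots for $\varphi(x)$ in Daouia et al. (2010, Theorem 2.5).

#### 2.3.3 Estimation of the full frontier by $\hat q_{\alpha_n}(x)$.

Put $\bar H=1-H$ and

$$
\kappa(\rho)=\mathbb E\bar H(R)=\int_0^1u^\rho K(u)\,du,\qquad \mu(\rho)=\mathbb E\{(1-R)K(R)\},\qquad V(\rho)=\frac{\operatorname{var}H(R)}{\mu(\rho)^2}.
$$

Given $k=k_n$ and an estimate $\hat\rho>0$, take the order $\alpha_n=1-\kappa(\hat\rho)k/N_x$. Let the bandwidth $\hat h$ solve

$$
\frac1k\sum_{i=1}^k\bar H\Big(1-\frac{Y_{[i]}-Y_{[k+1]}}{h}\Big)=\kappa(\hat\rho).\tag{2.3}
$$

Almost surely there are no ties. The left side then decreases continuously from 1 to 0 as $h$ increases, strictly so wherever it is below 1. Hence $\hat h$ exists and is unique. With this bandwidth, $\hat F(\cdot|x)$ equals $\alpha_n$ at $Y_{[k+1]}+\hat h$ and is strictly increasing there, so that

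$$
\hat q_{\alpha_n}(x)=Y_{[k+1]}+\hat h.\tag{2.4}
$$

In other words, the kernel window centred at the estimate reaches down exactly to the $(k+1)$th largest output.

**Theorem 3.** *Under Assumptions 1–3, the following holds for almost every regular $x$. If $k_n\to\infty$, $k_n=O(\log n)$ and $\sqrt{k_n}(\hat\rho-\rho)\xrightarrow{p}0$, then along $\mathcal N_x$*

$$
\sqrt{k_n}\;\frac{\hat q_{\alpha_n}(x)-\varphi(x)}{\hat h}\xrightarrow{d}N(0,V(\rho)),\tag{2.5}
$$

*and $\hat h\,(n\lambda/k_n)^{1/\rho}\xrightarrow{p}1$.*

For a density jump one may take $\hat\rho=p+1$. In general a logarithmic rate for $\hat\rho$ is enough. It can be obtained by comparing distant order statistics, in the spirit of de Haan and Resnick (1980).

**Corollary 1.** *Let $l=\lfloor n^{1/3}\rfloor$ and*

$$
\hat\rho=\max\Big\{p+1,\ \log l\Big/\log\frac{Y_{[l^2]}-Y_{[2l^2]}}{Y_{[l]}-Y_{[2l]}}\Big\}.
$$

*Suppose that Assumptions 1–3 hold, $k_n\to\infty$ and $k_n=O(\log n)$. For almost every regular $x$ and every $z>0$, the interval*

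$$
\hat q_{\alpha_n}(x)\pm z\,\hat h\sqrt{V(\hat\rho)/k_n}
$$

*covers $\varphi(x)$ with probability tending to $2\Phi(z)-1$ along $\mathcal N_x$, where $\Phi$ is the standard normal distribution function.*

**Remark 2.** The bandwidth has the same order as $\varphi(x)-q_{\alpha_n}(x)$, a regime excluded in Theorem 1 of Daouia et al. (2009). For $k_n\asymp\log n$ the error has order $n^{-1/\rho}(\log n)^{1/\rho-1/2}$. By their Theorem 2, $\hat q_1(x)$ fluctuates on the scale $n^{-1/\rho}$ for every deterministic bandwidth. Thus, along $\mathcal N_x$, the estimator (2.4) converges faster than $\hat q_1(x)$ and FDH whenever $p\ge2$ or $\beta(x)>0$.

#### 2.3.4 Sharpness of the threshold.

Let $\mathcal C$ be the class of $C^1$ functions on $[0,1]^p$ with values in $[1/2,p+2]$ and partial derivatives in $[1/2,3/2]$. For $\varphi\in\mathcal C$ and a constant $\beta\ge0$, consider the density

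$$
f(x,y)=C_\varphi\,(\varphi(x)-y)_+^\beta\quad\text{on }I\times\mathbb R_+,\tag{2.6}
$$

with the convention $z_+^0=\mathbb 1(z>0)$. Assumptions 1 and 2 hold, with no remainder term, and every point is regular.

**Theorem 4.** *Let $p\ge1$, $\beta\ge0$, and let Assumption 3 hold. Suppose that $k_n\to\infty$ and $k_n/n\to0$, and take $\hat\rho=\rho$. In model (2.6), write*

$$
P_n(x,z)=\mathbb P\big(\sqrt{k_n}\,|\hat q_{\alpha_n}(x)-\varphi(x)|\le z\hat h\big).
$$

*(i) If $k_n$ is nondecreasing and is not $O(\log n)$, there is $\varphi\in\mathcal C$ such that $\liminf_N\mathcal L_N(P_n(x,z))=0$ for almost every $x$ and every $z>0$.*

*(ii) However slowly $k_n$ grows, there is $\varphi\in\mathcal C$ such that $\liminf_nP_n(x,z)=0$ for almost every $x$ and every $z>0$.*

Among nondecreasing sequences with $k_n\to\infty$ and $k_n/n\to0$, the limit (2.5) therefore holds for all frontiers, at almost every regular point and along a set of logarithmic density one, **if and only if $k_n=O(\log n)$**. The same is true of $\Delta_n(k_n)\to0$, since the proof of (2.5) with known $\rho$ uses only this property and $k_n\to\infty$.

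The next result shows that, for $p\ge2$ and a density jump, no other use of these outputs does better.

**Theorem 5.** *Let $p\ge2$, $\beta=0$ and $v_n=n^{-1/(p+1)}(\log n)^{-(p-1)/(2p+2)}$. Let $\tilde\varphi_n(x)$ be any measurable function of $x$ and $(Y_i\mathbb 1(X_i\le x))_{i\le n}$, and let $0<e_n\to0$. There is $\varphi\in\mathcal C$ such that, in model (2.6), for almost every $x$,*

$$
\liminf_{N\to\infty}\mathcal L_N\Big(\mathbb P\big(|\tilde\varphi_n(x)-\varphi(x)|\le e_nv_n\big)\Big)=0.
$$

**Remark 3.** The positive results concern a fixed distribution, on which $\mathcal N_x$ depends. They are not uniform over a class, so they do not conflict with minimax bounds; compare Brown, Low and Zhao (1997). Theorem 5 does not cover estimators that make further use of the positions $X_i$. Densities with $\beta<0$ are outside our assumptions.

## Appendix: proofs and lemmas

The constant $C$ may change from line to line. We write $\mathbb B$ for the unit ball of $\mathbb R^p$, $\mathbb B_+=\mathbb B\cap\mathbb R_+^p$, and $\mathcal F$ for the Fourier transform. Set

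$$
\|\chi\|_*^2=\int(1+|\zeta|)^{1/2}|\mathcal F\chi(\zeta)|^2d\zeta,\qquad w_r(v)=\frac{\varphi(x)-\varphi(x-rv)}{r}.
$$

A function $e(r)$ is *square-Dini* if $\int_0^{r_0}e(r)^2\,dr/r<\infty$ for some $r_0>0$. The first lemma proves the classical square-function estimates in the form that we need.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for almost every regular $x$.*

*(i) There are vectors $a_r\to\nabla\varphi(x)$, as $r\downarrow0$, such that $A(r)=\{\int_{\mathbb B}(w_r(v)-a_r\cdot v)^2dv\}^{1/2}$ is square-Dini.*

*(ii) There are numbers $c_r$ and a square-Dini function $B$ such that, for small $r$ and every $\chi\in L^2$ vanishing outside $\mathbb B$,*

$$
\Big|\int\{c(x-rv)-c_r\}\chi(v)\,dv\Big|\le B(r)\|\chi\|_* .
$$

**Proof.** It suffices to treat interior points of a closed cube $S\subset I$. Let $Z$ be a standard Gaussian vector.

(i) For an integer $L$, let $E$ be the set of $x\in S$ such that $|\varphi(u)-\varphi(x)|\le L|u-x|$ for all $u\in S$. This set is closed. As $\varphi$ is bounded on $S$, each regular point of $S$ lies in $E$ for some $L$.

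Extend $\varphi|_E$ to a compactly supported Lipschitz function $\varphi^*$ on $\mathbb R^p$. Then $|\varphi-\varphi^*|\le Cd_E$ on $S$, where $d_E$ is the distance to $E$. By Fubini's theorem,

$$
\int_E\int_0^\infty\int_{\{u\in S:|u-x|\le r\}}\frac{d_E(u)^2}{r^{p+2}}\,du\,\frac{dr}r\,dx\le C\int_{S\setminus E}d_E(u)^2\int_{d_E(u)}^\infty\frac{dr}{r^3}\,du<\infty.
$$

For almost every $x\in E$, replacing $\varphi$ by $\varphi^*$ therefore changes $A$ by a square-Dini amount.

Put $a_r(x)=\mathbb E\nabla\varphi^*(x+rZ)$. It converges almost everywhere to $\nabla\varphi^*(x)$, which equals $\nabla\varphi(x)$ at almost every regular point of $E$. The Fourier transform in $x$ of $\{\varphi^*(x)-\varphi^*(x-rv)\}/r-a_r(x)\cdot v$ is

$$
r^{-1}\mathcal F\varphi^*(\omega)\big[1-e^{-ir\omega\cdot v}-ir(\omega\cdot v)e^{-r^2|\omega|^2/2}\big].
$$

For $v\in\mathbb B$ the bracket has modulus at most $C\min(|r\omega|^2,1)$. By Plancherel's theorem, the integral of the squared function with respect to $dx\,dv\,dr/r$ is at most $C\|\nabla\varphi^*\|_2^2<\infty$. This proves (i).

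(ii) Replace $c$ by $c\mathbb 1_S\in L^2$, and put $c_r(x)=\mathbb Ec(x+rZ)$. Choose a smooth compactly supported $\vartheta$ equal to one on $\mathbb B$, and set

$$
J(x,r,\zeta)=\int\vartheta(v)\{c(x-rv)-c_r(x)\}e^{-i\zeta\cdot v}dv,\qquad B(r)^2=\int\frac{|J(x,r,\zeta)|^2}{(1+|\zeta|)^{1/2}}\,d\zeta .
$$

The stated inequality follows from Parseval's identity and the Cauchy–Schwarz inequality. The Fourier transform of $J$ in $x$ is

$$
\mathcal Fc(\omega)\big[\mathcal F\vartheta(\zeta+r\omega)-e^{-r^2|\omega|^2/2}\mathcal F\vartheta(\zeta)\big].
$$

Since $\mathcal F\vartheta$ is a Schwartz function, the integral of the squared modulus of the bracket against $(1+|\zeta|)^{-1/2}d\zeta$ is at most $C\min(|r\omega|^2,|r\omega|^{-1/2})$. For $|r\omega|\le1$ this follows from the mean value theorem. Otherwise use $1+|r\omega|\le(1+|\zeta|)(1+|\zeta+r\omega|)$. Hence $\iint B(r)^2\,dx\,dr/r\le C\|c\|_2^2<\infty$. $\square$

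**Lemma 2.** *Let $w\ge0$ be measurable on $\mathbb B_+$, $a\in(0,\infty)^p$ and $\beta\ge0$. Put*

$$
\Lambda_\beta(s)=\int_{\mathbb B_+}\big|(s-w(v))_+^\beta-(s-a\cdot v)_+^\beta\big|\,dv .
$$

*Then, with $C$ depending only on $p$,*

$$
\int_0^1\Lambda_\beta(s)^2ds\le\frac C{|a|}\int_{\mathbb B_+}(w(v)-a\cdot v)^2dv.
$$

**Proof.** Let $\chi\ge0$ have unit norm in $L^2(\mathbb R)$. Its Hardy–Littlewood maximal function $\chi^*$ satisfies $\|\chi^*\|_2\le C$ (Stein, 1970, Chapter I). We have

$$
\int\Lambda_0\,\chi=\int_{\mathbb B_+}\Big|\int_{a\cdot v}^{w(v)}\chi\Big|\,dv\le2\int_{\mathbb B_+}|w(v)-a\cdot v|\,\chi^*(a\cdot v)\,dv .
$$

The image of Lebesgue measure on $\mathbb B_+$ under $v\mapsto a\cdot v$ has density at most $C/|a|$. The Cauchy–Schwarz inequality and duality settle the case $\beta=0$. For $\beta>0$,

$$
\Lambda_\beta(s)=\int_0^s\beta(s-z)^{\beta-1}\Lambda_0(z)\,dz,
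$$

and Young's convolution inequality completes the proof. $\square$

**Proof of Theorem 1.** Take a regular $x$ that satisfies Lemma 1 and is a Lebesgue point of $c$. Write $\beta=\beta(x)$ and $s_0=\min\{1,\frac12\min_j\partial_j\varphi(x)\}$.

For small $r$, both $w_r(v)$ and $a_r\cdot v$ exceed $s_0$ when $v\ge0$ and $|v|=1$. By monotonicity they also do so when $v\ge0$ and $|v|\ge1$. Hence, for $0<s\le s_0$,

$$
G_r(s):=r^{1-\rho}g(rs)=\int_{\mathbb B_+}r^{-\beta}f(x-rv,\varphi(x)-rs)\,dv.\tag{A.1}
$$

Put $\sigma=s-w_r(v)\le1$. The integrand vanishes if $\sigma\le0$. If $\sigma>0$, the point lies at depth $r\sigma$ below the frontier. By Assumption 2, the integrand then differs from $c(x-rv)\sigma^\beta$ by at most

$$
C\min\{1,\ r^\eta(1+|\log(r\sigma)|)\}.\tag{A.2}
$$

Also, for $a\in(0,\infty)^p$,

$$
\int_{v\ge0}(s-a\cdot v)_+^\beta\,dv=\frac{\Gamma(\beta+1)}{\Gamma(\rho)\prod_ja_j}\,s^{\rho-1}.\tag{A.3}
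$$

Since $w_r(v)\to\nabla\varphi(x)\cdot v$, the Lebesgue point property and dominated convergence give $G_r(s_0)\to\rho\lambda s_0^{\rho-1}$. This is (2.1).

To prove (2.2), we make three replacements in (A.1) and bound each error in $L^2((0,s_0),ds)$.

First, replace the integrand by $c(x-rv)(s-w_r(v))_+^\beta$. By (A.2) and Minkowski's inequality, the error is $O(r^{\eta/2})$.

Second, replace $w_r(v)$ by $a_r\cdot v$. By Lemma 2 and the local boundedness of $c$, the error is $O(A(r))$.

Third, replace $c(x-rv)$ by $c_r$. The function $\chi(v)=\mathbb 1(v\ge0)(s-a_r\cdot v)_+^\beta$ is supported in $\mathbb B$, takes values in $[0,1]$, and has variation at most 2 on each line parallel to an axis. Thus $\|\chi(\cdot+u)-\chi\|_2^2\le C\min(|u|,1)$. By Plancherel's theorem,

$$
\|\chi\|_*^2\le C\|\chi\|_2^2+C\int\|\chi(\cdot+u)-\chi\|_2^2\,|u|^{-p-1/2}du\le C.
$$

By Lemma 1(ii), the error is $O(B(r))$.

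In view of (A.3), there are therefore numbers $\lambda_r$ and a square-Dini function $e$ such that

$$
\int_0^{s_0}\big(G_r(s)-\rho\lambda_rs^{\rho-1}\big)^2ds\le e(r)^2 .
$$

Now

$$
\varepsilon(rs)=\Big\{sG_r(s)-\rho\int_0^sG_r\Big\}\Big/\int_0^sG_r .
$$

The numerator is unchanged if $\rho\lambda_rs^{\rho-1}$ is subtracted from $G_r$. By (2.1), the denominator is bounded below on $[s_0/2,s_0]$ for small $r$. Hence $\int_{s_0/2}^{s_0}\varepsilon(rs)^2ds\le Ce(r)^2$. Integrating with respect to $dr/r$ gives (2.2). $\square$

**Proof of Theorem 2.** Take $x$ as in Theorem 1. Since $T$ is continuous, the variables $T(\varphi(x)-Y_{[j]})$, $j\le N_x$, can be represented as the smallest order statistics of $n$ uniform variables. By (2.1),

$$
\varphi(x)-Y_{[j]}=\{j/(n\lambda)\}^{1/\rho}(1+o_P(1))\qquad\text{if }j\to\infty,\ j/n\to0.\tag{A.4}
$$

Given $D=t$, the $R_i$ are the order statistics of $k$ independent variables with density $\pi_t(u)=tg(tu)/T(t)$ on $(0,1)$. We have

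$$
\frac{\pi_t(u)}{\rho u^{\rho-1}}=\Big(1+\frac{\varepsilon(tu)}\rho\Big)\exp\Big(-\int_u^1\varepsilon(tv)\frac{dv}v\Big).
$$

The exponential equals $T(tu)/\{u^\rho T(t)\}$. By (2.1), both factors tend to one uniformly in $u$ as $t\to0$. The ratio thus differs from one by at most $C\{|\varepsilon(tu)|+\int_u^1|\varepsilon(tv)|\,dv/v\}$.

By Hardy's inequality, the $L^2(0,1)$ norm of the second term is at most twice that of the first. The $\chi^2$ divergence of $\pi_t$ from the law of $R$ is therefore at most $C\mathcal E(t)$, where $\mathcal E(t)=t^{-1}\int_0^t\varepsilon^2$. The same bound holds for the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the $k$-fold products is at most $C\{k\mathcal E(t)\}^{1/2}$.

Fix a positive integer $L$, and take $k=\lceil L\log n\rceil$ and $t_n=\{2L\log n/(n\lambda)\}^{1/\rho}$. By (A.4), $D\in[t_n/2,t_n]$ with probability tending to one. On this interval $\mathcal E\le2\mathcal E(t_n)$, so

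$$
\Delta_n(\lceil L\log n\rceil)\le o(1)+C\{L\,\mathcal E(t_n)\log n\}^{1/2}.\tag{A.5}
$$

For large $n$, we have $\mathcal E\ge\mathcal E(t_n)/2$ on $[t_n,t_{n-1}]$, and $\log(t_{n-1}/t_n)\sim1/(\rho n)$. Hence

$$
\sum_{n\ge n_0}\frac{\mathcal E(t_n)}n\le C\int_0^{t_0}\mathcal E(t)\frac{dt}t\le C\int_0^{t_0}\varepsilon(t)^2\frac{dt}t<\infty .
$$

Kronecker's lemma gives $\mathcal L_N(\mathcal E(t_n)\log n)\to0$. By (A.5) and the Cauchy–Schwarz inequality, $\mathcal L_N(\Delta_n(\lceil L\log n\rceil))\to0$.

The bounded sequence $\sum_{L\ge1}2^{-L}\Delta_n(\lceil L\log n\rceil)$ therefore tends to zero along a set $\mathcal N_x$ of logarithmic density one. Finally, if $k<k'$, the vector of ratios for $k$ is obtained from that for $k'$ by dividing its first $k$ entries by the next one. This map also sends the reference law for $k'$ to the reference law for $k$. Hence $\Delta_n(k)\le\Delta_n(k')+\mathbb P(N_x\le k')$, and the theorem follows. $\square$

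**Proof of Theorem 3.** Define the nondecreasing function

$$
\Psi(\theta)=\frac1k\sum_{i=1}^k\bar H\big(1-\theta(1-R_i)\big).
$$

By (2.3) and (2.4), $\hat\theta=D/\hat h$ is the unique solution of $\Psi(\theta)=\kappa(\hat\rho)$, and

$$
\{\hat q_{\alpha_n}(x)-\varphi(x)\}/\hat h=1-\hat\theta.\tag{A.6}
$$

For fixed $z$, the event $\sqrt k(1-\hat\theta)\le z$ is thus the event $\Psi(1-z/\sqrt k)\le\kappa(\hat\rho)$. Since $K$ is uniformly continuous,

$$
\sqrt k\{\Psi(1-z/\sqrt k)-\kappa(\rho)\}=\frac1{\sqrt k}\sum_{i=1}^k\{\bar H(R_i)-\kappa(\rho)\}-\frac zk\sum_{i=1}^k(1-R_i)K(R_i)+o(1).
$$

The sums are symmetric in the $R_i$. As $\Delta_n(k)\to0$ along $\mathcal N_x$, we may treat the $R_i$ as independent copies of $R$. The right side then converges in law to $N(-z\mu(\rho),\operatorname{var}H(R))$.

The function $\kappa$ is Lipschitz, so $\sqrt k\{\kappa(\hat\rho)-\kappa(\rho)\}\xrightarrow{p}0$. The probability of the event therefore tends to $\Phi(z/\sqrt{V(\rho)})$, which proves (2.5). The assertion on $\hat h$ follows from $\hat\theta\xrightarrow{p}1$ and (A.4). $\square$

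**Proof of Corollary 1.** By (A.4), the ratio of spacings in $\hat\rho$ equals $l^{1/\rho}(1+o_P(1))$. Since $\rho\ge p+1$, it follows that $\hat\rho-\rho=o_P(1/\log n)$. Apply Theorem 3 and the continuity of $V$. $\square$

The proofs of Theorems 4 and 5 use a random frontier. Choose $\psi\in C^2(\mathbb R^p)$ that vanishes outside $I$, is nonzero almost everywhere in $I$, and has integral zero. Scale it so that $|\psi|\le1$, $|\nabla\psi|\le1$, and $\nabla\psi$ has Lipschitz constant at most $p^{-1/2}$. For a dyadic cube $Q=u_Q+2^{-j}I\subset I$, put $\psi_Q(u)=\psi(2^j(u-u_Q))$.

For each $m\ge4$, let $\mathcal J_m$ be a finite nonempty set of positive integers, and put

$$
b_m=\frac{2^{-m}}{m\sqrt{|\mathcal J_m|}}.
$$

Let the coefficients $\xi_{m,Q}$ be independent and uniform on $[-1,1]$. Start from $\phi_{m,0}=0$. If $j\notin\mathcal J_m$, set $\phi_{m,j}=\phi_{m,j-1}$. If $j\in\mathcal J_m$, call a dyadic cube $Q$ of side $2^{-j}$ *active* when $\sup_Q|\nabla\phi_{m,j-1}|\le2^{-m}$, and set

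$$
\phi_{m,j}=\phi_{m,j-1}+b_m2^{-j}\sum_{Q\text{ active}}\xi_{m,Q}\,\psi_Q .
$$

Let $\phi_m$ be the final function of this recursion, and define

$$
\varphi(u)=1+u_1+\dots+u_p+\sum_{m\ge4}\phi_m(u).
$$

Now fix $m$ and $j\in\mathcal J_m$, and write $r=2^{-j}$ and $\delta=b_mr$. Draw $x$ uniformly on $I$, independently of the coefficients. Let $Q$ be the dyadic cube of side $r$ containing $x$, and put $\xi=\xi_{m,Q}$. Let $\varphi_0$ be the frontier obtained by running the construction with $\xi$ replaced by zero. Then $\xi$ is independent of $(x,\varphi_0)$.

**Lemma 3.** *(i) All possible frontiers belong to $\mathcal C$ and have the same integral. Their gradients have a common modulus of continuity.*

*(ii) We have $\varphi=\varphi_0$ outside $Q$, and $|\varphi-\varphi_0|\le2\delta$.*

*(iii) If $\zeta$ is a random variable such that $\xi$ is independent of $(x,\varphi_0,\zeta)$, then for every $\tau>0$*

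$$
\mathbb P(|\varphi(x)-\zeta|\le\tau\delta)\le\frac4{m^2}+\int_I\min\Big(1,\frac{\tau}{|\psi|}\Big).
$$

*The integral tends to zero with $\tau$.*

**Proof.** (i) By induction, $|\nabla\phi_{m,j}|\le2^{-m}+b_m\le2^{1-m}$. Moreover $|\phi_m|\le b_m$, $\int\phi_m=0$, and $\nabla\phi_m$ has a nonrandom Lipschitz bound. Summing over $m$ gives (i).

(ii) The change of $\xi$ affects the activity only of cubes contained in $Q$. The total change is at most $b_m\sum_{i\ge j}2^{-i}=2\delta$.

(iii) Let $Q_i$ be the dyadic cube of side $2^{-i}$ containing $x$. Given $x$, the sums

$$
W_l=b_m\sum_{i\in\mathcal J_m,\ i\le l,\ i\ne j}\xi_{m,Q_i}\,2^{-i}\nabla\psi_{Q_i}(x)
$$

form a martingale with $\mathbb E|W_l|^2\le4^{-m}/m^2$. By Doob's inequality, $\max_l|W_l|\le2^{-m-1}$ outside an event of probability at most $4/m^2$.

When this bound holds, every $Q_l$ with $l\in\mathcal J_m$ is active, whatever the value of $\xi$. Indeed, if the earlier ones are active, then

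$$
\sup_{Q_l}|\nabla\phi_{m,l-1}|\le|W_{l-1}|+b_m+b_m\sum_{i<l}2^{i-l}\le2^{-m-1}+2b_m\le2^{-m}.
$$

Here $b_m$ bounds the term of index $j$, and the last sum bounds the oscillation over $Q_l$. Consequently $\varphi(x)=\varphi_0(x)+\xi\delta\psi_Q(x)$. Integrating first over $\xi$ and then over $x$ proves the inequality. The last assertion follows by dominated convergence. $\square$

**Proof of Theorem 4.** *Choice of scales.* In case (i), choose $N_m\uparrow\infty$ with $k_{N_m}\ge8^m\log N_m$, and let $\mathcal S_m=\{N_m,\dots,N_m^m\}$. In case (ii), choose $N_m\uparrow\infty$ with $k_{N_m}\ge8^m$, and let $\mathcal S_m=\{N_m\}$. We may assume that $N_4\ge3$ and that $k_n\le n$ on these sets.

Put $t_n=(k_n/n)^{1/\rho}$. For $n\in\mathcal S_m$, choose $r=2^{-j}$ in $(t_n/(2m),t_n/m]$. Let $\mathcal J_m$ be the set of indices $j$ so obtained. Its size is at most $Cm\log N_m$ in case (i), and is one in case (ii). In both cases $k_n(\delta/t_n)^2\ge2^m/(Cm^5)$. Thus, uniformly over $n\in\mathcal S_m$ as $m\to\infty$,

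$$
t_n\to0,\qquad\delta\le r=o(t_n),\qquad k_n^{-1/2}=o(\delta/t_n).\tag{A.7}
$$

We shall show that, for each $z$,

$$
\sup_{n\in\mathcal S_m}\mathbb EP_n(x,z)\to0,\tag{A.8}
$$

where the expectation is over $\varphi$ and $x$. It suffices to do so with $x$ restricted to $[a,1-a]^p$, for each fixed $a>0$. All estimates below are uniform over such $x$, over the frontiers and over $n\in\mathcal S_m$. A subscript 0 refers to $\varphi_0$.

*Reduction to a mean.* The change of variables in (A.1), together with Lemma 3(i), shows that (2.1) holds uniformly, with $\lambda$ bounded away from zero and infinity. Hence $\varepsilon(t)\to0$ uniformly. Given $D=t$, the variable $\Psi(1)$ is distributed as an average of $k$ independent variables in $[0,1]$ with mean

$$
M(t)=\int_0^1K(u)\frac{T(tu)}{T(t)}\,du .
$$

As $t\to0$, we have $M(t)\to\kappa(\rho)$ and

$$
tM'(t)=\int_0^1K(u)\frac{T(tu)}{T(t)}\{\varepsilon(tu)-\varepsilon(t)\}\,du\to0.\tag{A.9}
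$$

Define $d$ by $T(d)=k/n$. Then $d\asymp t_n$, and the representation by uniform order statistics gives $D/d=1+O_P(k^{-1/2})$. Therefore

$$
\Psi(1)=M(d)+O_P(k^{-1/2}).\tag{A.10}
$$

*Effect of one coefficient.* For small $t$,

$$
T(t)=\frac{C_\varphi}{\beta+1}\int_{u\le x}(\varphi(u)-\varphi(x)+t)_+^{\beta+1}du .
$$

Put $s=\varphi(x)-\varphi_0(x)$, and let $T_0$ vanish on negative arguments. By Lemma 3(ii), $|s|\le2\delta$ and $C_\varphi/C_{\varphi_0}=1+O(\delta r^p)$. For $0\le t\le Ct_n$, the same lemma, (2.1) and (A.7) give

$$
T(t)=T_0(t-s)+O(\delta r^pt_n^\beta)=T_0(t)-s\rho\lambda_0t^{\rho-1}+o(\delta t_n^{\rho-1}).\tag{A.11}
$$

Since $g\asymp t_n^{\rho-1}$ between $d$ and $d_0$, it follows that $d-d_0=O(\delta)$. By (A.9), $M(d)=M(d_0)+o(\delta/t_n)$. Substituting (A.11) in the numerator and the denominator of $M(d_0)$ yields

$$
M(d)=M_0(d_0)-\frac s{d_0}\,\rho\int_0^1K(u)(u^{\rho-1}-u^\rho)\,du+o(\delta/t_n).
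$$

The coefficient of $-s/d_0$ is $\mu(\rho)>0$. Define

$$
\zeta=\varphi_0(x)+d_0\{M_0(d_0)-\kappa(\rho)\}/\mu(\rho),
$$

which depends only on $(x,\varphi_0)$. By (A.7) and (A.10),

$$
\Psi(1)-\kappa(\rho)=\frac{\mu(\rho)}{d_0}\{\zeta-\varphi(x)+o_P(\delta)\}.
$$

By (A.6), the event defining $P_n(x,z)$ implies

$$
|\Psi(1)-\kappa(\rho)|\le z\|K\|_\infty k^{-1/2}=o(\delta/d_0).
$$

For any $\tau>0$, it therefore implies $|\varphi(x)-\zeta|\le\tau\delta$, outside an event of probability $o(1)$. Lemma 3(iii) now gives (A.8).

*Extraction of one frontier.* In case (i), (A.8) gives

$$
\mathbb E\,\mathcal L_{N_m^m}(P_n(x,z))\le\frac2m+2\sup_{n\in\mathcal S_m}\mathbb EP_n(x,z)\to0 .
$$

In case (ii) it gives $\mathbb EP_{N_m}(x,z)\to0$. By Fatou's lemma and Fubini's theorem, almost every realization of $\varphi$ has the required property for almost every $x$ and all integers $z$. Monotonicity in $z$ completes the proof. $\square$

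**Proof of Theorem 5.** Choose $N_m\ge64^m$ such that $e_n\le8^{-m}$ for $n\ge N_m$. Let $\mathcal S_m=\{N_m,\dots,N_m^m\}$ and $\mathcal J_m=\{1,\dots,\lceil\log_2(mN_m^m)\rceil\}$.

For $n\in\mathcal S_m$, take the smallest $j\ge1$ such that $r=2^{-j}$ satisfies $nb_m^2r^{p+1}\le1/m$. Then $j\in\mathcal J_m$. We have

$$
b_m\ge C^{-1}2^{-m}m^{-3/2}(\log n)^{-1/2},
$$

so $nb_m^2\to\infty$ uniformly on $\mathcal S_m$. Hence $r\to0$ and $nb_m^2r^{p+1}\asymp1/m$. It follows that

$$
\delta\asymp b_m^{(p-1)/(p+1)}(mn)^{-1/(p+1)}\ge C^{-1}2^{-m}m^{-2}v_n,
$$

and so $e_nv_n=o(\delta)$.

Restrict $x$ to $[a,1-a]^p$ as before. We compare the laws of $Y\mathbb 1(X\le x)$ under $\varphi$ and $\varphi_0$. By Lemma 3(i), $C_\varphi=C_{\varphi_0}$. The atoms at zero are bounded below and differ by $O(\delta r^p)$. On $y>0$ the density under $\varphi$ is

$$
\nu(y)=C_\varphi\operatorname{Leb}\{u\le x:\varphi(u)>y\},
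$$

and $\nu_0$ is defined in the same way.

Put $t=\varphi_0(x)-y$. By Lemma 3(ii), $\nu(y)=\nu_0(y)$ unless $-2\delta\le t\le2pr$. In this range, for large $m$, the bounds on the partial derivatives give

$$
|\nu(y)-\nu_0(y)|\le C\operatorname{Leb}\{u\le x:|\varphi_0(u)-y|\le2\delta\}\le C\delta(t+2\delta)^{p-1},\qquad\nu_0(y)\ge t_+^p/C .
$$

For the middle inequality, each coordinate of such a $u$ lies within $2(t+2\delta)$ of that of $x$. Once $p-1$ coordinates are fixed, the last lies in an interval of length at most $8\delta$.

Bound $(\sqrt\nu-\sqrt{\nu_0})^2$ by $|\nu-\nu_0|$ for $t\le\delta$, and by $(\nu-\nu_0)^2/\nu_0$ for $t>\delta$. Since $p\ge2$, the squared Hellinger distance is at most

$$
C\Big(\delta^2r^{2p}+\delta^{p+1}+\delta^2\int_\delta^{2pr}t^{p-2}dt\Big)\le Cb_m^2r^{p+1}\le\frac C{mn}.
$$

The total variation distance between the $n$-fold products is therefore $O(m^{-1/2})$.

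Let $\zeta$ be the estimator computed from a sample with frontier $\varphi_0$, drawn independently of $\xi$ given $(x,\varphi_0)$. Replacing $\tilde\varphi_n(x)$ by $\zeta$ changes the probability in the theorem by $O(m^{-1/2})$. Since $e_nv_n=o(\delta)$, Lemma 3(iii) shows that this probability, averaged over $\varphi$ and $x$, tends to zero uniformly on $\mathcal S_m$. The extraction step in the proof of Theorem 4(i) concludes the argument. $\square$
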